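# Counting Characterizes Realizable Regression, and Patterns Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a shattering dimension that characterizes PAC learnability for realizable regression. The known characterization, due to Attias, Hanneke, Kalavasis, Karbasi and Velegkas, quantifies over all orientations of a one-inclusion graph, and so in effect over all learners. Ours asks only for a finite subclass in which every hypothesis is outvoted at a third of the points by the hypotheses that agree with it on the other points. It involves no learners, orientations or weights, and it determines the sample complexity up to logarithmic factors and a factor of two in the scale. The fraction $1/3$ can be replaced by $\alpha>0$ exactly when $\alpha\le 1/2$.

We then show that no dimension of the classical kind can do this. The fat-shattering, Natarajan, graph and DS dimensions all compare boundedly many hypotheses at a time. We prove that no such dimension characterizes realizable regression. This separates the problem from both agnostic regression and multiclass classification.

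## 1 Introduction

In realizable regression, a learner sees exact values of an unknown function from a class $\mathcal H\subseteq[0,1]^{\mathcal X}$ and must predict new values approximately. Two neighboring problems have simple combinatorial characterizations. Agnostic regression is governed by the fat-shattering dimension [ABCH97]. Exact prediction, which is multiclass classification, is governed by the DS dimension [DS14, BCDMY22].

Realizable regression is governed by neither, because the low-order digits of a label can carry information without having to be predicted. The search for its dimension goes back to Simon [Sim97]. Attias et al. [AHKKV23] characterized the problem by the scaled one-inclusion graph (OIG) dimension, which is large when every orientation of some finite hypergraph has large out-degree. An orientation is a prediction rule, so this condition is close to the definition of hardness itself. They identified its complexity as the main limitation of their work. We take up the question that remains:

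> *How simple can a dimension for realizable regression be?*

**PAC Realizable Regression.** We use the following model.

**Definition 1 (Learnability).** Let $\mathcal M(\mathcal H;\varepsilon,\delta,\gamma)$ be the least sample size for which some learner has the following guarantee. For every target $h^\star\in\mathcal H$ and every distribution $\mathcal D$ on $\mathcal X$, given i.i.d. points labeled by $h^\star$, with probability at least $1-\delta$ it outputs $\hat h$ with
$$\Pr_{x\sim\mathcal D}\big[|\hat h(x)-h^\star(x)|>\gamma\big]\le\varepsilon .$$
The class is *learnable* if this number is finite for all $\varepsilon,\delta,\gamma\in(0,1)$.

By boundedness and Markov's inequality, this is equivalent to PAC learnability under the absolute loss, or under any $\ell_p$ loss with $1\le p<\infty$.

**Question 1.** Is learnability characterized by a condition that can be read directly from a finite set of hypotheses?

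We answer this positively with the *minority dimension*. Like the DS dimension, it looks at hypotheses that agree on all points but one. Unlike the DS dimension, it compares the sizes of two sets of such hypotheses. This prompts a second question.

**Question 2.** Could a dimension of the classical kind, which compares only boundedly many hypotheses at a time, characterize learnability?

We formalize these as *pattern dimensions* and prove that the answer is no. The resulting picture is as follows.

| Task | Characterizing dimension | Does a pattern dimension suffice? |
|---|---|---|
| Multiclass classification | DS [BCDMY22] | Yes |
| Agnostic regression | Fat-shattering [ABCH97] | Yes |
| Realizable regression by every ERM | Scaled graph [AHKKV23] | Yes |
| Realizable regression | Minority (Theorem 1) | No (Theorem 3) |

### 1.1 Related Work

Finite fat-shattering dimension is sufficient but not necessary for realizable regression [BLW96]. Finite scaled Natarajan dimension is necessary [Sim97], and so is finite scaled DS dimension [AHKKV23]. Later work has continued to use the OIG dimension. Pabbaraju and Sarmasarkar [PS24] extend it to list regression. Høgsgaard, Larsen and Zou [HLZ26] show that aggregating interpolators is governed by the larger scaled graph dimension. In multiclass classification, the DS dimension is now known to give the optimal sample complexity [HMMS26, Pab26].

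For some learning problems, no dimension with finite witnesses characterizes learnability [BHMSY19, HMPSW26]. Realizable regression does have finite witnesses, so our impossibility theorem needs a finer notion. We take it from the pebble games of finite model theory [Bar77, Imm82].

Several of our tools are known. The upper bound uses a reduction to thresholds [BL98, ACSZ23], compactness [AHKKV23, ADDST24], and the passage from weak learning to compression by minimax and sampling [LW86, MY16]. Its new step is the removal of weights in Lemma 2. The impossibility proof uses extension properties of random graphs and tournaments [Erd63, Fag76], in a way suggested by bounded time-stamp systems [IL93]. Our groups use the retractions of Januszkiewicz and Świątkowski [JS03], and Appendix E is a special case of Otto's amalgamation method [Ott12].

## 2 PAC Learnability via Counting

### 2.1 $\gamma$-Minority Dimension

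Fix a sequence $S=(x_1,\dots,x_d)$ and a finite subclass $F\subseteq\mathcal H$. The *line* of $f\in F$ in direction $i$ is
$$\{g\in F: g(x_j)=f(x_j)\text{ for all }j\ne i\}.$$
It contains $f$. We say that $f$ is *$\gamma$-outvoted at $i$* if at least half of the members $g$ of this line satisfy $|g(x_i)-f(x_i)|>\gamma$.

**Definition 2 ($\gamma$-Minority Dimension).** A sequence $S\in\mathcal X^d$ is *$(\gamma,\alpha)$-shattered* if there is a nonempty finite $F\subseteq\mathcal H$ in which every member is $\gamma$-outvoted at $\alpha d$ or more indices. Let $\mathbb D^{\mathrm{Min}}_{\gamma,\alpha}(\mathcal H)$ be the supremum of the lengths of such sequences, or $0$ if there are none. The *$\gamma$-minority dimension* is $\mathbb D^{\mathrm{Min}}_\gamma=\mathbb D^{\mathrm{Min}}_{\gamma,1/3}$.

Each hypothesis in $F$ has one vote. Distinct hypotheses may have the same restriction to $S$.

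**Example 1.** Suppose that one labeled example always identifies the target, as in the classes of [BLW96] with unbounded fat-shattering dimension. For $d\ge2$ every line is a singleton, so the minority dimension is at most $1$.

**Informal Theorem 1 (see Theorem 1).** *A class is learnable if and only if $\mathbb D^{\mathrm{Min}}_\gamma(\mathcal H)<\infty$ for all $\gamma$. Up to logarithmic factors, its sample complexity lies between $\mathbb D^{\mathrm{Min}}_{2\gamma}(\mathcal H)/\varepsilon$ and $\mathbb D^{\mathrm{Min}}_{\gamma}(\mathcal H)/\varepsilon$.*

**Proof Sketch.** For the lower bound, draw the target uniformly from $F$.

For the upper bound, suppose there is no weak learner on $n$ points. Duality gives a prior under which each value is almost equally likely to be above or below a threshold, given the other values. We must turn this prior into a set. Its weights may span arbitrarily many orders of magnitude, and grouping hypotheses by weight can destroy the balance, since the weight may reveal every answer.

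We instead group hypotheses by the probability of their *least likely restriction* to $d-1$ points. That quantity is certified by $d-1$ coordinates, so it rarely changes when one of $n\gg d$ coordinates changes. Within each group, single hypotheses are light compared with their restrictions. Independent sampling therefore gives a nearly balanced set. Deleting the members that are seldom outvoted leaves a witness $F$.

### 2.2 The Fraction of Directions

The DS dimension requires a neighbor in every direction. For regression, one cannot ask for more than half of the directions.

**Informal Theorem 2 (see Theorem 2).** *For $0<\alpha\le1$, finiteness of $\mathbb D^{\mathrm{Min}}_{\gamma,\alpha}$ at all scales characterizes learnability if and only if $\alpha\le1/2$.*

**Proof Sketch.** The positive part comes from Theorem 1. For the negative part, each pair of labels stores the two ends of an edge of a long path. A large change in one label moves this edge by one step. Most hypotheses can move in most directions, so the class is hard. But if we pair up the points, an extreme member of any finite subclass is blocked in one direction of each pair.

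The scaled DS dimension is at most $\mathbb D^{\mathrm{Min}}_{\gamma,1}$. As a by-product, its finiteness does not imply learnability, contrary to Conjecture 1 of [AHKKV23].

## 3 Limits of Pattern Dimensions

### 3.1 Pattern Dimensions

Call a set of pairs $(h,h')\in\mathcal H\times\mathcal H'$ *$k$-consistent* if, for all its pairs $(h,h')$ and $(g,g')$ and all $x\in\mathcal X$,
$$|h(x)-h'(x)|\le 1/k\qquad\text{and}\qquad h(x)=g(x)\iff h'(x)=g'(x).$$

**Definition 3 (Similar Classes).** Classes $\mathcal H,\mathcal H'\subseteq[0,1]^{\mathcal X}$ are *$k$-similar* if there is a nonempty family of $k$-consistent sets of at most $k$ pairs, called *positions*, such that:

1. Every subset of a position is a position.
2. Given a position with fewer than $k$ pairs and a hypothesis from either class, there is a partner in the other class such that adding this pair gives a position.
3. Each hypothesis has only finitely many partners over all positions.

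An observer who holds $k$ hypotheses at a time cannot tell such classes apart, even after arbitrarily many exchanges. The observer sees all exact equalities and sees values to precision $1/k$.

**Definition 4 (Pattern Dimension).** A family of maps $\mathbb D_\gamma$ from classes to $\mathbb N\cup\{\infty\}$, nonincreasing in $\gamma$, is a *pattern dimension* if for every $\gamma$ and $d$ there is a $k$ such that, for all $k$-similar classes,
$$\mathbb D_\gamma(\mathcal H)\ge d\implies \mathbb D_{\gamma/2}(\mathcal H')\ge d .$$

The fat-shattering, scaled Natarajan, scaled graph and DS dimensions are all pattern dimensions (Proposition 1). The definition does not bound the size of a witness, which is why it includes the DS dimension. It does not in general include conditions that quantify over orientations, or that select a subfamily subject to a separation constraint, as the scaled DS dimension does.

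**Informal Theorem 3 (see Theorem 3).** *No pattern dimension characterizes realizable regression.*

**Proof Sketch.** For each $n$ we build two $n$-similar classes on $n$ points. One needs $\Omega(n)$ examples. The other is learned to accuracy $1/n$ with error probability $O(1/m)$ from $m$ examples, uniformly in $n$.

Both start from a hard base class that becomes easy once its labels are confined to a short list. We attach a list to every label and draw random arrows between labels. In the hard class, any two labels of a hypothesis must be joined by an arrow. In the easy class, the list at the tail of that arrow must also contain the base label at its head. A few examples then supply lists covering most of the target.

Any $n$ hypotheses use few enough labels to fit on one list, so an observer cannot detect the extra requirement. A diagonal argument combines these pairs to defeat any given dimension at all scales.

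### 3.2 $\gamma$-Natarajan Dimension

A variant of the base class proves the separation proposed in Conjecture 3 of [AHKKV23].

**Informal Theorem 4 (see Theorem 4).** *Some class has scaled Natarajan dimension at most $1$ at every scale and infinite scaled DS dimension.*

## 4 Conclusion

A class is unlearnable exactly when, at some fixed scale and on arbitrarily long sequences, it has a finite subclass whose members are all frequently outvoted. No dimension that compares boundedly many hypotheses at a time can express this.

Two refinements remain open. We do not know whether the members of a witness can be required to have distinct restrictions to the shattered sequence. We also do not know whether they can be required to be pairwise $\gamma$-separated on every line.

## Appendix A. Notation and Definitions

As in [AHKKV23], we assume that the learners we construct are measurable. No assumption is needed for countably supported distributions, and all our counterexamples have countable domains.

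**Earlier Dimensions.** Write $\mathcal H|_S$ for the set of restrictions of $\mathcal H$ to $S=(x_1,\dots,x_d)$. Each dimension below is the supremum of the $d$ for which some $S$ satisfies the stated condition.

- *$\gamma$-fat-shattering:* there are thresholds $t_i$ and hypotheses $h_B$, for $B\subseteq[d]$, with $h_B(x_i)\ge t_i+\gamma$ for $i\in B$ and $h_B(x_i)\le t_i-\gamma$ otherwise.
- *$\gamma$-Natarajan:* $\mathcal H|_S$ contains a product of $d$ pairs of values, each pair at distance at least $2\gamma$.
- *$\gamma$-graph:* there are hypotheses $h_B$ with $|h_B(x_i)-h_\emptyset(x_i)|>\gamma$ for $i\in B$ and $h_B(x_i)=h_\emptyset(x_i)$ otherwise.
- *DS:* $\mathcal H|_S$ has a nonempty finite subset in which every line has at least two members.
- *$\gamma$-DS:* the same, with any two distinct members of a line more than $\gamma$ apart.

**Blocks.** A *block* of length $n\ge4$ is a nonempty finite set of $n$-tuples of abstract labels, each label carrying a sign. At each coordinate we encode the labels injectively, the negative ones in $(0,1/n)$ and the positive ones in $(1-1/n,1)$.

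Our examples have domain $\mathcal X=\bigsqcup_{n\ge4}\mathcal X_n$, where $\mathcal X_n$ is a copy of $[n]$. A tuple in a block of length $n$ defines a function on $\mathcal X_n$, which we extend by $1/2$ elsewhere. Any value other than $1/2$ thus identifies $n$.

For a line $L$ in direction $i$, let $L^+$ and $L^-$ be its members whose $i$-th label is positive and negative, respectively. A block $B$ is *hard* if in each direction $\sum_L\min(|L^+|,|L^-|)\ge|B|/4$.

**Lemma 1.** *A class containing hard blocks of unbounded length is not learnable.*

*Proof.* Given a sample size $m$, take a hard block of length $n\ge2m$, a uniform target from it, and the uniform distribution on $\mathcal X_n$. The test point is unseen with probability at least $1/2$. At an unseen point, the prediction is the same for all targets on a line in that direction. It is more than $1/4$ away from all of $L^+$ or from all of $L^-$. The expected error at scale $1/4$ is therefore at least $1/8$, which rules out $\varepsilon=\delta=1/20$. ∎

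## Appendix B. $\gamma$-Minority Dimension and Learnability

**Theorem 1.** *Let $\mathcal H\subseteq[0,1]^{\mathcal X}$, $0<\alpha\le1/2$ and $\varepsilon,\delta,\gamma\in(0,1)$.*

*(a) If $\varepsilon\le\alpha/8$ and $\delta<\alpha/8$, then*
$$\mathcal M(\mathcal H;\varepsilon,\delta,\gamma)\ge\frac{\alpha\,\big(\mathbb D^{\mathrm{Min}}_{2\gamma,\alpha}(\mathcal H)-1\big)}{16\,\varepsilon}.$$

*(b) Suppose $d=\mathbb D^{\mathrm{Min}}_{\gamma,\alpha}(\mathcal H)+1$ is finite. Put $\lambda=\max\{1-2\alpha,1/d\}$ and $K=d/\lambda^3+1/\lambda^4$. Then*
$$\mathcal M(\mathcal H;\varepsilon,\delta,\gamma)=O\Big(\frac K\varepsilon\log^2\frac K{\varepsilon\gamma}+\frac1\varepsilon\log\frac1\delta\Big).$$

*In particular, $\mathcal H$ is learnable if and only if $\mathbb D^{\mathrm{Min}}_{\gamma,\alpha}(\mathcal H)<\infty$ for all $\gamma>0$. We have $K=O(d)$ for fixed $\alpha<1/2$, and $K=O(d^4)$ for $\alpha=1/2$.*

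### B.1 Proof of the Lower Bound

Let $F$ witness that $(x_1,\dots,x_d)$ is $(2\gamma,\alpha)$-shattered, with $d\ge2$. Let $a_i$ be the fraction of $F$ outvoted at $i$. The $a_i$ have average at least $\alpha$. Reorder so that $a_1$ is smallest. Then $a_2,\dots,a_d$ also have average at least $\alpha$.

Consider a line $L$ in direction $i$ and a prediction at $x_i$. The members within $\gamma$ of the prediction are within $2\gamma$ of each other. If one of them is outvoted, the prediction is wrong on at least half of $L$. Otherwise it is wrong on every outvoted member. In both cases, the number of errors is at least half the number of outvoted members.

Following [EHKV89], put $p=8\varepsilon/\alpha$. Give index $1$ mass $1-p$ and each other index mass $p/(d-1)$. Draw the target uniformly from $F$.

With $m\le(d-1)/(2p)$ examples, each index $i\ge2$ is unseen with probability at least $1/2$. In that case the prediction at $x_i$ is constant on each line in direction $i$. So the learner errs at $i$ with probability at least $a_i/4$.

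Let $Z\in[0,1]$ be the fraction of indices $i\ge2$ at which it errs. Then $\mathbb EZ\ge\alpha/4$, so $\Pr[Z>\alpha/8]\ge\alpha/8>\delta$. On this event the error is at least $pZ>\varepsilon$. The same bound holds for some fixed target. Taking the supremum over $d$ proves (a). ∎

### B.2 Proof of the Upper Bound

#### B.2.1 Removing the Weights

Let $\Omega$ be a finite set of $n$-tuples, with signs $b_i(v)\in\{\pm1\}$ that depend only on $i$ and $v_i$. For weights $\nu$ on $\Omega$, a set $T\subseteq[n]$ and $i\notin T$, define
$$\operatorname{bias}_\nu(i\mid T)=\sum_u\Big|\sum_{v:\,v_T=u}\nu(v)\,b_i(v)\Big|.$$
For $F\subseteq\Omega$, we write $\operatorname{bias}_F$ when $\nu$ is the indicator of $F$. It is essential in the next lemma that $n$ depends on neither $|\Omega|$ nor the weights.

**Lemma 2 (From Priors to Sets).** *Let $d\ge1$, $0<\lambda\le1$, $\theta=\lambda/20$ and $n=\lceil16d/\lambda+256/\lambda^2\rceil$. Suppose a probability distribution $\mu$ on $\Omega$ satisfies*
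$$\sum_{i=1}^n\operatorname{bias}_\mu(i\mid[n]\setminus i)\le\theta n .$$
*Then there are a nonempty $F\subseteq\Omega$ and a set $I\subseteq[n]$ of size $d$ with*
$$\sum_{i\in I}\operatorname{bias}_F(i\mid I\setminus i)<\lambda d\,|F| .$$

*Proof.* Discard the tuples of mass zero.

*Step 1: pairing the mass.* If $v,v'$ lie on a line $L$ of $\Omega$ in direction $i$ and have opposite signs at $i$, put
$$p_i(v,v')=\frac{\mu(v)\mu(v')}{\max\{\mu(L^+),\mu(L^-)\}}.$$
Otherwise put $p_i(v,v')=0$. These weights are symmetric, and $p_i(v,v')\le\mu(v')$. The total $p_i(v)=\sum_{v'}p_i(v,v')$ is at most $\mu(v)$. The unpaired mass on $L$ is $|\mu(L^+)-\mu(L^-)|$, so
$$\sum_i\sum_v\big(\mu(v)-p_i(v)\big)\le\theta n.\tag{1}$$

*Step 2: the least likely restriction.* Define
$$\omega(v)=\min_{|T|=d-1}\mu\{v':v'_T=v_T\},$$
and fix a minimizing set $T(v)$. Call $v$ *heavy* if $\mu(v)>4\omega(v)/n$.

For $i\notin T(v)$, the tuples paired with $v$ in direction $i$ agree with $v$ on $T(v)$. Different directions give disjoint sets of tuples. Hence $\sum_{i\notin T(v)}p_i(v)\le\omega(v)$. As $d\le n/4$, a heavy $v$ satisfies
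$$\sum_ip_i(v)\le d\mu(v)+\omega(v)<n\mu(v)/2 .$$
By (1), the heavy tuples have total mass at most $2\theta$.

*Step 3: grouping.* For $j\ge0$, let $\Omega_j$ consist of the tuples that are not heavy and satisfy $2^{-j-1}<\omega(v)\le2^{-j}$. Let $\mu_j$ be the restriction of $\mu$ to $\Omega_j$, without normalization.

Suppose $v,v'$ differ only at $i$. If $i\notin T(v)$, they agree on $T(v)$, so $\omega(v')\le\omega(v)$. By symmetry, $\omega(v)=\omega(v')$ whenever $i\notin T(v)\cup T(v')$.

Call an ordered pair in direction $i$ *broken* if its members do not lie in a common $\Omega_j$. Then one member is heavy, or $i\in T(v)\cup T(v')$. Summed over all directions, the broken pairs therefore have $p_i$-weight at most $2(2\theta n+d)$.

Let $\beta_i$ be the unpaired mass plus the broken weight in direction $i$. The two members of an unbroken pair lie in the same group, agree on every $T$ avoiding $i$, and have opposite signs. Their contributions to the bias cancel. Thus, for all such $T$,
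$$\sum_j\operatorname{bias}_{\mu_j}(i\mid T)\le\beta_i,\qquad\text{where}\qquad\sum_i\beta_i\le5\theta n+2d.\tag{2}$$

*Step 4: sampling.* Put $w_j=4\cdot2^{-j}/n$. Every $v\in\Omega_j$ has $\mu(v)\le w_j$. Form $F_j$ by including each $v\in\Omega_j$ independently with probability $\mu(v)/w_j$.

Fix $T$ of size $d-1$ and $i\notin T$. Write $\mu[u]$ and $\mu_j[u]$ for the masses of $\{v:v_T=u\}$. The random sum $w_j\sum_{v\in F_j,\,v_T=u}b_i(v)$ has mean $\sum_{v_T=u}\mu_j(v)b_i(v)$ and variance at most $w_j\mu_j[u]$. By (2),
$$\mathbb E\sum_jw_j\operatorname{bias}_{F_j}(i\mid T)\le\beta_i+\sum_{u,j}\sqrt{w_j\,\mu_j[u]}.\tag{3}$$

If $\mu_j[u]>0$, some $v\in\Omega_j$ restricts to $u$, and so $2^{-j}<2\omega(v)\le2\mu[u]$. Summing a geometric series gives
$$\sum_{j:\,\mu_j[u]>0}w_j\le16\mu[u]/n .$$
Since $\sum_u\mu[u]=1$ and $\sum_{u,j}\mu_j[u]\le1$, Cauchy–Schwarz bounds the last term of (3) by $4/\sqrt n$.

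Now choose $I$ uniformly among the $d$-subsets of $[n]$, independently of the $F_j$. Then
$$\mathbb E\sum_j\frac{w_j}{d}\sum_{i\in I}\operatorname{bias}_{F_j}(i\mid I\setminus i)\le5\theta+\frac{2d}n+\frac4{\sqrt n}\le\frac{5\lambda}8 .$$
On the other hand, $\mathbb E\sum_jw_j|F_j|\ge1-2\theta\ge9/10$. So for some outcome and some $j$,
$$\lambda|F_j|-\frac1d\sum_{i\in I}\operatorname{bias}_{F_j}(i\mid I\setminus i)>0 .$$
This $F_j$ is nonempty and has the required property. ∎

**Lemma 3 (From the Average to Every Member).** *For $F$ and $I$ as in Lemma 2, there is a nonempty $F'\subseteq F$ with the following property. For each $v\in F'$, there are more than $(1-\lambda)d/2$ indices $i\in I$ such that at least half of the members of $F'$ agreeing with $v$ on $I\setminus i$ have sign $-b_i(v)$ at $i$.*

*Proof.* For $E\subseteq F$, put
$$\Phi(E)=\sum_{i\in I}\sum_L\min(|L^+|,|L^-|),$$
where $L$ runs over the classes of $E$ under agreement on $I\setminus i$. Let $c=(1-\lambda)d/2$. Then
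$$\Phi(F)=\tfrac12\Big(d|F|-\sum_{i\in I}\operatorname{bias}_F(i\mid I\setminus i)\Big)>c|F| .$$
Choose $F'\subseteq F$ minimal with $\Phi(F')>c|F'|$. It is nonempty. By minimality, deleting any $v$ lowers $\Phi$ by more than $c$. The deletion lowers the $i$-th term by one if at least half of the class of $v$ has the opposite sign, and leaves it unchanged otherwise. ∎

#### B.2.2 Weak Learning

Take $d,\lambda$ from Theorem 1(b) and $n,\theta$ from Lemma 2. Let $\mathcal T=(\gamma/2)\mathbb Z\cap[0,1+\gamma]$. A *query* is a pair $(x,t)\in\mathcal X\times\mathcal T$. It is *clear* for a label $y$ if $|y-t|>\gamma/2$, and its answer is then $\operatorname{sign}(y-t)$.

For a sequence $q=((x_1,t_1),\dots,(x_n,t_n))$, let $\Omega_q$ be the set of $v\in\mathcal H|_{(x_1,\dots,x_n)}$ for which all $n$ queries are clear. Put $b_i(v)=\operatorname{sign}(v_i-t_i)$.

**Lemma 4.** *For every $q$ there are functions $\varphi_{q,i}:[0,1]^{[n]\setminus i}\to[-1,1]$ such that*
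$$\sum_{i=1}^nb_i(v)\,\varphi_{q,i}(v_{[n]\setminus i})\ge\theta n\qquad\text{for all }v\in\Omega_q .$$

*Proof.* Each $v$ imposes a closed constraint on a compact product of intervals. If the constraints have no common solution, then those of some finite $\Omega\subseteq\Omega_q$ have none. The minimax theorem then gives a distribution $\mu$ on $\Omega$ with
$$\sum_i\operatorname{bias}_\mu(i\mid[n]\setminus i)=\max_\varphi\ \mathbb E_{v\sim\mu}\sum_ib_i(v)\varphi_i(v_{[n]\setminus i})<\theta n .$$

Apply Lemmas 2 and 3, and choose one hypothesis for each tuple in $F'$. These hypotheses are distinct. Values of opposite sign are more than $\gamma$ apart. So, on the sequence $(x_i)_{i\in I}$, each hypothesis is $\gamma$-outvoted at more than
$$(1-\lambda)d/2=\min\{\alpha d,(d-1)/2\}$$
indices. An integer exceeding $(d-1)/2$ is at least $d/2\ge\alpha d$. Hence a sequence of length $d$ is $(\gamma,\alpha)$-shattered, contradicting the choice of $d$. ∎

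### B.3 Putting It Together

Fix a realizable sample of size $m\ge n$. Let $Z$ be the set of triples $(x,t,y)$ such that $(x,y)$ is a training example and $(x,t)$ is clear for $y$. Then $1\le|Z|\le m|\mathcal T|$.

An *expert* consists of an index $i\in[n]$ and a sequence of $n-1$ triples from $Z$. Given a query, it inserts that query at position $i$ among its own queries to form $q$. It returns $\varphi_{q,i}$ evaluated at its own labels.

For any distribution on $Z$, draw $n$ independent triples and hold out a uniformly random one. By Lemma 4, the expected product of the resulting expert's output and the held-out answer is at least $\theta$. By the minimax theorem, some distribution over experts has expected product at least $\theta$ on *every* triple in $Z$.

Draw $R=\lceil2\theta^{-2}\ln(2m|\mathcal T|)\rceil$ experts from this distribution. By Hoeffding's inequality, their sum fails to have the correct strict sign on a given triple with probability at most $e^{-R\theta^2/2}\le1/(2|Z|)$. So some $R$ experts have a sum with the correct sign on all of $Z$.

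The learner chooses such experts. At a point $x$ it finds the least $t\in\mathcal T$ at which their sum is negative and predicts $\min(t,1)$. If there is no such $t$, it predicts $0$.

For a training example $(x,y)$, the sum is positive at every grid point below $y-\gamma/2$. It is negative at the grid point in $(y+\gamma/2,\,y+\gamma]$. The predictor is thus within $\gamma$ of every training label.

We finish with the compression argument of [LW86]. The experts are described by sample indices, grid points and insertion positions. There are at most $(m|\mathcal T|)^{nR}$ descriptions, and each uses at most $nR$ examples. For a fixed description, the predictor is independent of the remaining examples. So the probability that some description has error above $\varepsilon$ and yet fits the sample within $\gamma$ is at most
$$(m|\mathcal T|)^{nR}(1-\varepsilon)^{m-nR}.$$
We have $n/\theta^2=O(K)$ and $|\mathcal T|=O(1/\gamma)$, so $nR\ln(m|\mathcal T|)=O(K\log^2(m/\gamma))$. The probability is therefore at most $\delta$ for the sample size in (b). ∎

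## Appendix C. The Threshold at One Half

**Theorem 2.** *There is an unlearnable class $\mathcal H$ such that $\mathbb D^{\mathrm{Min}}_{\gamma,\alpha}(\mathcal H)<\infty$ for every $\gamma>0$ and every $\alpha>1/2$.*

*Proof.* For $n\ge4$, consider the arrays $(a_{ij})_{i\ne j\in[n]}$ with entries in $\{0,\dots,4n\}$ such that:

- For $i<j$, the entry $a_{ij}$ is even and $|a_{ij}-a_{ji}|=1$.
- For each $i$, the parity $c_i$ of $\lfloor a_{ij}/2\rfloor$ is the same for all $j\ne i$.

The label at $i$ is the $i$-th row, with sign $(-1)^{c_i}$. This defines a block $B_n$. Let $\mathcal H=\bigcup_nB_n$.

**The blocks are hard.** For $i<j$, the pair $(a_{ij},a_{ji})$ is determined by its minimum $z_{ij}\in\{0,\dots,4n-1\}$. The residues $0,1,2,3$ of $z_{ij}$ modulo $4$ correspond to $(c_i,c_j)=(0,0),(1,0),(1,1),(0,1)$. Every choice of signs thus leaves exactly $n$ choices for each $z_{ij}$. In a uniform array, each $z_{ij}$ is therefore uniform.

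Reflect row $i$ by replacing every $a_{ij}$ with $2a_{ji}-a_{ij}$. This is an involution that reverses the sign at $i$ and preserves the other rows. The result lies in $B_n$ unless a minimum involving $i$ equals $0$ or $4n-1$. That has probability at most $(n-1)/(2n)<1/2$. So each direction has at least $|B_n|/4$ disjoint pairs of opposite sign on common lines. By Lemma 1, $\mathcal H$ is not learnable.

**The dimensions are finite.** Fix $S$ of length $d$ and a nonempty finite $F\subseteq\mathcal H$. Call an index $i$ *active* for $f\in F$ if the line of $f$ in direction $i$ has a member more than $\gamma$ away from $f$ at $x_i$. We show that some $f$ has at most $\max\{\lceil d/2\rceil,1/\gamma\}$ active indices.

This is clear if all of $F$ equals $1/2$ on $S$. Otherwise, choose $n$ such that $F\cap B_n$ is nonempty and the set $S_n$ of points of $S$ in $\mathcal X_n$ is nonempty. For $f\in F\cap B_n$, repeated points are inactive. Points outside $\mathcal X_n$ are also inactive, since agreement with $f$ on $S_n$ forces membership in $B_n$. So we are done if $|S_n|=1$ or $n<1/\gamma$.

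In the remaining case, all lines through $F\cap B_n$ stay in $B_n$, and a change larger than $\gamma$ reverses a sign. Form $\lfloor|S_n|/2\rfloor$ disjoint pairs in $S_n$. Choose $f\in F\cap B_n$ to maximize the sum of $a_{ij}+a_{ji}$ over these pairs.

In a pair with $a_{ij}<a_{ji}$, the point $i$ is inactive for $f$. Indeed, reversing its sign while fixing the other rows in $S_n$ raises $a_{ij}$ by $2$ and leaves the other terms unchanged. So $f$ has at most $\lceil|S_n|/2\rceil$ active indices.

A hypothesis can be outvoted only at an active index. Hence a shattered sequence satisfies $\alpha d\le\max\{(d+1)/2,1/\gamma\}$, which bounds $d$ when $\alpha>1/2$. ∎

If we choose one hypothesis for each member of a $\gamma$-DS witness, each is outvoted in every direction. So this class also has finite $\gamma$-DS dimension at every scale.

## Appendix D. Pattern Dimensions and Learnability

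**Proposition 1.** *The fat-shattering, scaled Natarajan, scaled graph and DS dimensions are pattern dimensions.*

*Proof.* Let $d\ge1$, and let $\mathcal H,\mathcal H'$ be $k$-similar with $k\ge\max\{2^d,4/\gamma\}$.

For the first three dimensions, a value of at least $d$ has a witness with $2^d$ hypotheses. Add them to a position one at a time. Their partners satisfy the same equalities, and each value moves by at most $\gamma/4$. They form a witness at scale $\gamma/2$.

For the DS dimension, take a finite $F\subseteq\mathcal H$ representing a witness. Let $F'$ be the set of all partners of its members, which is finite and nonempty. Let $f'\in F'$ be a partner of $f\in F$, and let $g\in F$ differ from $f$ on the witnessing sequence exactly at index $i$. Extend the position $\{(f,f')\}$ by a pair $(g,g')$. Then $g'\in F'$ differs from $f'$ on that sequence exactly at $i$. So $F'$ represents a witness. ∎

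The last argument applies equally if we ask only for a $\gamma$-far neighbor in each direction, or in a given fraction of the directions.

**Theorem 3.** *Let $\mathbb D$ be a pattern dimension that is finite at every scale on every learnable class. Then some unlearnable class $\mathcal H$ also has $\mathbb D_\gamma(\mathcal H)<\infty$ for every $\gamma$.*

### D.1 A Base Class That Is Easy on Short Lists

Let $W=\langle\sigma_1,\dots,\sigma_n\mid\sigma_i^2=1\rangle$. A word is *reduced* if consecutive letters differ. For $T\subseteq[n]$, let $\pi_T$ be the endomorphism of $W$ that deletes the letters outside $T$. Then $\pi_T\pi_U=\pi_{T\cap U}$.

Call a finite quotient $G$ of $W$ *retractable* if each $\sigma_i$ is nontrivial in $G$ and each $\pi_T$ descends to $G$. The subgroup $G_T=\langle\sigma_i:i\in T\rangle$ is then the set of fixed points of $\pi_T$. Hence $G_T\cap G_U=G_{T\cap U}$.

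Such a group defines a block. The element $g$ has label $y_i(g)=gG_{[n]\setminus i}$ at coordinate $i$. This label is positive if $\pi_{\{i\}}(g)=1$ and negative otherwise, which is well defined on cosets. We regard labels at different coordinates as distinct. For every $T$,
$$y_i(g)=y_i(g')\text{ for all }i\in T\iff g^{-1}g'\in G_{[n]\setminus T}.\tag{4}$$
In particular, each line in direction $i$ is a pair $\{g,g\sigma_i\}$ with opposite signs.

For a finite subset $A$ of $W$ or of a quotient, the *truncated action* of $W$ on $A$ lets $\sigma_i$ send $a$ to $a\sigma_i$ if $a\sigma_i\in A$, and fix $a$ otherwise.

**Lemma 5.** *For every $r\ge2$ there is a retractable $G$ in which no nonempty reduced word of length at most $r$ is trivial.*

*Proof.* Let $\psi$ be the truncated action on the reduced words of length at most $r$. Each nonempty such word moves the empty word. Let $G$ be the image of $w\mapsto(\psi(\pi_Tw))_{T\subseteq[n]}$. The kernel is preserved by every $\pi_U$, because $\pi_T\pi_U=\pi_{T\cap U}$. It contains no nonempty reduced word of length at most $r$, by the coordinate $T=[n]$. ∎

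For the rest of this appendix, fix such a $G$ with $r=n^{3n}$. Call its labels *base labels*.

**Lemma 6.** *Let $\Lambda$ be a set of at most $n^3$ base labels, and let $T\subseteq[n]$. There are rules, one for each $i\in T$, that predict the sign at $i$ from the base labels on $T\setminus i$, with the following property. If $y_j(g)\in\Lambda$ for all $j\in T$, at most one rule errs on $g$.*

*Proof.* Let $A=\{\pi_T(g):y_j(g)\in\Lambda\text{ for all }j\in T\}$. By (4), the labels on $T$ determine $\pi_T(g)$, so $|A|\le n^{3n}$. Join $a$ to $a\sigma_i$ whenever both lie in $A$. A cycle would spell a trivial reduced word of length at most $|A|$, so this graph is a forest. Root each tree.

By (4), the labels on $T\setminus i$ determine the pair $\{\pi_T(g),\pi_T(g)\sigma_i\}$. If just one member of this pair lies in $A$, predict its sign at $i$. If both do, use the one nearer the root. If neither does, predict arbitrarily.

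The elements $g$ and $\pi_T(g)$ have the same sign at $i$. So, when $\pi_T(g)\in A$, the rule errs only if $\pi_T(g)\sigma_i$ is the parent of $\pi_T(g)$. This holds for at most one $i$. ∎

### D.2 Two Similar Blocks

**Lemma 7.** *For every $n\ge4$ there are $n$-similar blocks $\mathcal N_n$ and $\mathcal E_n$ of length $n$ such that:*

1. *$\mathcal N_n$ is hard.*
2. *For every distribution on $\mathcal X$ and target in $\mathcal E_n$, a learner that knows $n$ and has $2m$ examples is off by more than $1/n$ with probability at most $2/(m+1)$. The probability is over the sample and the test point.*

*Proof.* **Construction.** A label at coordinate $i$ is a triple $z=(y,\Lambda,s)$. Here $y$ is a base label at $i$, the *list* $\Lambda$ is a set of at most $n^2$ base labels, and $s\in[M]$ for a large integer $M$. The sign of $z$ is that of $y$.

For each unordered pair $z,z'$ at different coordinates, independently choose one of three equally likely states: $z\to z'$, $z'\to z$, or no arrow. Define two graphs on the labels.

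- In the first, every arrow gives an edge.
- In the second, an arrow $z\to z'$ gives an edge only if the list of $z$ contains the base label of $z'$.

Let $\mathcal N_n$ and $\mathcal E_n$ consist of the tuples $(z_1,\dots,z_n)$ that have base labels $(y_i(g))_i$ for some $g\in G$ and form a clique in the first and second graph, respectively.

For large $M$, the following two properties hold together with positive probability. We fix arrows that satisfy both.

**(E)** Let $y$ be a base label at $i$, let $Z$ be a set of at most $n^2$ labels, and let $Z'\subseteq Z$ contain no label at $i$. Then some label $z\notin Z$ with base label $y$ has neighborhood exactly $Z'$ within $Z$, in both graphs.

To see this, take the base labels of $Z$ as the list. At least $M-n^2$ choices of $s$ give a label $z\notin Z$. Independently and with probability at least $3^{-n^2}$, each has arrows to all of $Z'$ and no other arrows to or from $Z$. For fixed $n$ there are polynomially many requirements in $M$, and each fails with exponentially small probability.

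**(B)** Fix labels at all coordinates but $i$, and a base label $y$ at $i$. The number of labels with base label $y$ adjacent to all the fixed labels in the first graph is between $2/3$ and $4/3$ times its mean.

This count is binomial. Its mean is linear in $M$ and is the same for all choices. So (B) follows from the Chernoff and union bounds.

Both blocks are nonempty by (E). A line of $\mathcal N_n$ allows exactly two base labels, of opposite signs. By (B), each occurs on at least a third of the line. Hence $\mathcal N_n$ is hard.

**Similarity.** Call a set of at most $n$ pairs $(h,h')\in\mathcal N_n\times\mathcal E_n$ a position if the correspondence $h(i)\mapsto h'(i)$ is a well-defined bijection between the labels used on the two sides, preserves base labels, and is an isomorphism of the induced subgraphs of the two graphs.

Positions are closed under subsets. They preserve signs and equalities, so they are $n$-consistent. To add a hypothesis on either side, map its new labels one at a time using (E). At most $n^2$ labels are ever involved. The image is a clique with the same base labels, so it belongs to the other block. Each hypothesis has finitely many partners because the blocks are finite.

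**Learning $\mathcal E_n$.** Outside $\mathcal X_n$ the learner predicts $1/2$, and at sampled points it repeats the observed value. For the other points, it splits the sample into halves. Let $\Lambda$ be the union of the lists seen in the first half. The target has $n$ labels, so $|\Lambda|\le n^3$.

At an unseen point $i\in\mathcal X_n$, let $T$ consist of $i$ and those points of the second half whose base labels lie in $\Lambda$. The learner applies the rule of Lemma 6. It predicts $1$ for a positive sign and $0$ for a negative sign. A correct sign gives error at most $1/n$. There are two ways to fail.

First, the base label at $i$ may lie outside $\Lambda$. The target is a clique in the second graph, so its label at $i$ then has an arrow *to* every label seen in the first half. Among the $m$ points of that half and the test point, at most one lies in $\mathcal X_n$, occurs once, and has arrows to all the others in $\mathcal X_n$. By exchangeability, this failure has probability at most $1/(m+1)$.

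Second, the base label at $i$ may lie in $\Lambda$ while the rule errs. Condition on the first half. In this case $T$ is the set of all points, among the second half and the test point, whose base labels lie in $\Lambda$. That set is a symmetric function of these $m+1$ points. By Lemma 6, at most one of them occurs once and is mispredicted. This failure also has probability at most $1/(m+1)$. ∎

### D.3 Putting It Together

For $J\subseteq\{4,5,\dots\}$, let
$$\mathcal H_J=\bigcup_{n\in J}\mathcal N_n\ \cup\ \bigcup_{n\notin J}\mathcal E_n .$$
We use three facts.

*If $J$ is infinite, $\mathcal H_J$ is not learnable.* This is Lemma 1.

*If $J$ is finite, $\mathcal H_J$ is learnable.* Fix $\gamma$ and take $2m$ examples. If all labels equal $1/2$, predict $1/2$. The probability that this happens and the test label differs from $1/2$ is at most $1/(2m+1)$.

Otherwise the sample identifies $n$. If $n\notin J$ and $n\ge1/\gamma$, use Lemma 7. For the finitely many other $n$, repeat the observed values and predict $1/2$ elsewhere, which errs with probability at most $n/(2m+1)$. The expected error at scale $\gamma$ thus tends to zero uniformly. Markov's inequality gives learnability.

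*If $J$ and $J'$ agree below $k$, then $\mathcal H_J$ and $\mathcal H_{J'}$ are $k$-similar.* Use identical partners in the blocks that agree, and the positions of Lemma 7 in the others, where $n\ge k$. Take unions of such positions with at most $k$ pairs in total. Two hypotheses from different blocks agree exactly at the points outside both blocks, so equalities across blocks are preserved.

*Proof of Theorem 3.* Put $J_0=\emptyset$ and $\gamma_s=2^{-s}$. Given a finite $J_{s-1}$, the class $\mathcal H_{J_{s-1}}$ is learnable, so
$$d_s=\mathbb D_{\gamma_s/2}(\mathcal H_{J_{s-1}})+1$$
is finite. Let $k_s$ be given by Definition 4 for $\gamma_s$ and $d_s$. Choose $n_s\ge\max\{4,k_1,\dots,k_s\}$ outside $J_{s-1}$, and put $J_s=J_{s-1}\cup\{n_s\}$.

The set $J=\bigcup_sJ_s$ is infinite, so $\mathcal H_J$ is not learnable. For each $s$, the sets $J$ and $J_{s-1}$ agree below $k_s$. If $\mathbb D_{\gamma_s}(\mathcal H_J)\ge d_s$, similarity would give $\mathbb D_{\gamma_s/2}(\mathcal H_{J_{s-1}})\ge d_s$, which is false. So $\mathbb D_{\gamma_s}(\mathcal H_J)$ is finite for every $s$. Monotonicity in $\gamma$ completes the proof. ∎

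## Appendix E. $\gamma$-Natarajan Dimension and $\gamma$-DS Dimension

**Theorem 4.** *There is a class $\mathcal H\subseteq(0,1)^{\mathcal X}$ whose $\gamma$-Natarajan dimension is at most $1$ for every $\gamma>0$, and whose $\gamma$-DS dimension is infinite for every $\gamma\le1/2$.*

*Proof.* Fix $n\ge4$ and use the notation of Appendix D.1. For a retractable $G$ and $P,Q\subseteq[n]$, let $A_G(P,Q)$ be the set $G_P\cup G_Q$ with the truncated action.

If $g\in G_P$, $l\notin P$ and $g\sigma_l\in G_Q$, then $g=\pi_P(g\sigma_l)\in G_{P\cap Q}$. It follows that $\sigma_l$ moves $g$ exactly when $g\in G_P$ and $l\in P$, or $g\in G_Q$ and $l\in Q$.

**Orbits.** Under the letters in $U\subseteq[n]$, each orbit in $A_G(P,Q)$ is isomorphic to some $A_G(P',Q')$ with $P',Q'\subseteq U\cap(P\cup Q)$. Indeed, if the orbit meets $G_{P\cap Q}$, a left translation by an element of that subgroup takes it to the orbit of $1$, which is $G_{P\cap U}\cup G_{Q\cap U}$. Otherwise it is a coset of $G_{P\cap U}$ or of $G_{Q\cap U}$.

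**Induction.** Call a retractable $G$ *$k$-good* if every word trivial in $G$ acts trivially on $A_G(P,Q)$ whenever $|P\cup Q|\le k$. This is automatic if one of $P,Q$ contains the other, since the action then factors through a retraction. In particular, $\mathbb Z_2^n$ is $1$-good.

Given a $k$-good $G$, let $G'$ be the permutation group induced by $W$ on the disjoint union of all $A_G(P,Q)$ with $|P\cup Q|\le k+1$. Each $\sigma_i$ is nontrivial in $G'$. Suppose $w$ is trivial in $G'$. On each orbit of the letters in $U$, the word $\pi_U(w)$ acts as $w$ acts on the corresponding $A_G(P',Q')$. So $\pi_U(w)$ is trivial, and $G'$ is retractable.

For $|U|\le k$, a word in the letters of $U$ is trivial in $G'$ if and only if it is trivial in $G$. One direction follows from the action on $A_G(U,U)=G_U$. The other follows from the description of the orbits and $k$-goodness.

If $P,Q$ are incomparable and $|P\cup Q|\le k+1$, both have size at most $k$. The resulting isomorphisms $G'_P\cong G_P$ and $G'_Q\cong G_Q$ identify $A_{G'}(P,Q)$ with $A_G(P,Q)$. The group $G'$ acts on the latter by construction. Hence $G'$ is $(k+1)$-good, and by induction an $n$-good group $G$ exists.

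**No product of two pairs.** Suppose the block of this $G$ contains a product of two pairs of labels at coordinates $i\ne j$. Let $g_{00},g_{01},g_{10},g_{11}$ realize it, with the first subscript indexing the label at $i$. Put $P=[n]\setminus i$ and $Q=[n]\setminus j$. Then
$$a=g_{00}^{-1}g_{01},\ \ a'=g_{10}^{-1}g_{11}\ \in G_P\setminus G_Q,\qquad b=g_{01}^{-1}g_{11},\ \ b'=g_{00}^{-1}g_{10}\ \in G_Q\setminus G_P,$$
and $ab=b'a'$.

Let $G$ act on $A_G(P,Q)$. The element $a$ sends $1$ into $G_P\setminus G_Q$, and the letters of $Q$ preserve that set. So $ab$ sends $1$ into $G_P\setminus G_Q$. Symmetrically, $b'a'$ sends $1$ into $G_Q\setminus G_P$. This is a contradiction.

**The class.** Let $\mathcal H$ be the union of these blocks over $n\ge4$. At two points of different blocks, no hypothesis has two values other than $1/2$. At two points of one block, no hypothesis has exactly one such value. A product of two pairs would therefore lie within a single block, which we have excluded. So the Natarajan dimension is at most $1$ at every scale.

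Every line of the $n$-th block has exactly two members, more than $1/2$ apart. Hence the $\gamma$-DS dimension is at least $n$ for every $n$ and every $\gamma\le1/2$. ∎
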